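# Sharp window lengths for data-driven input reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Lian and Jones construct open-loop and closed-loop unknown input estimators (UIEs) from Hankel matrices, using a window of $N$ past samples. This paper determines how short that window can be in the worst case. We assume noise-free, informative data and a minimal plant with $m$ inputs that is left invertible with the chosen delay and has stable invariant zeros. If the plant has lag $\ell$, then a stable closed-loop UIE exists for $N\ge\ell$, a stable open-loop UIE exists for $N\ge\ell+\lceil(\ell-1)/m\rceil$, and the linear matrix inequality (LMI) proposed for the open-loop design is feasible for $N\ge(m+1)\ell-1$. Explicit stable plants without zeros show that none of these bounds can be lowered. We also give the exact worst-case windows of tall plants for every delay and every list of positive delay-adjusted observability indices. In particular, closing the loop shortens the window by a factor of at most about $1+1/m$, whereas the LMI can lengthen it by a factor of about $m+1$.

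## I. INTRODUCTION

Input reconstruction recovers the signals that drive a system from its measured response. It is needed when inputs can be recorded in a dedicated experiment but not in routine operation. In the model-based setting, stable inverses whose order equals the plant order $n$ are classical [2].

Willems' fundamental lemma [3] allows recorded trajectories to replace the model. Observers built from state data were studied in [4], [5]. Shi, Lian and Jones [1] use only input/output data and propose two recursive estimators. The open-loop UIE (op-UIE) is an autoregression on the last $N$ input estimates. It is designed through a bilinear matrix inequality, which is tightened to an LMI following [6]. The closed-loop UIE (cl-UIE) also revises the earlier estimates. The algorithm in [1] asks for a large $N$, and existence is left open.

Lee et al. [7] showed that the Moore–Penrose inverse stabilizes the non-minimal modes of data-driven predictors. The closest result is due to Breukelman et al. [8]. Assuming $N\ge n$ and left invertibility, they prove that a least-squares op-UIE is stable exactly when the invariant zeros are stable. Output prediction, however, needs only $N\ge\ell$, and with many outputs the lag $\ell$ can be far smaller than $n$. The difference matters because $N$ determines how many input samples must be recorded.

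This work finds the exact requirement. Consider first a tall plant inverted without delay, and let $s\le n$ be the sum of its $m+1$ largest observability indices. With exact informative data, a minimal plant and stable zeros, the following windows suffice.

| Goal | Window | Value if all indices equal $\ell$ |
|---|---|---|
| A stable cl-UIE exists | $\ell$ | $\ell$ |
| A stable op-UIE exists | $\max\{\ell,\lceil (s-1)/m\rceil\}$ | $\ell+\lceil(\ell-1)/m\rceil$ |
| The LMI of [1] is feasible | $\max\{\ell,s-1\}$ | $(m+1)\ell-1$ |
| The estimator of [8] is stable | $\max\{\ell,s-1\}$ | $(m+1)\ell-1$ |

For every list of positive indices, each entry is necessary for some stable plant without zeros. The second row replaces the guarantee $N\ge n$ by at most $\max\{\ell,\lceil(n-1)/m\rceil\}$. The last two rows show that neither existing op-UIE design can reach it in general.

Several ingredients are classical. We use minimal polynomial bases [9], [10], general position arguments and Sylvester-type degree reduction. The op-UIE design is related to the Brasch–Pearson compensator [11]. Its lower bound uses sign alternation at real unstable points, an idea familiar from parity interlacing [12]. For $m=1$, it parallels the worst-case order of stabilizing controllers [13]. The contributions here are the exact multivariable thresholds and the separation between the designs.

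Section II states the problem. Sections III and IV prove the sufficient windows for op-UIEs and cl-UIEs. Section V constructs the matching lower bounds, and Section VI concludes.

**Notations:** The symbol $q$ denotes both an indeterminate and the forward shift. A polynomial with a negative degree bound is zero. A square polynomial matrix is *monic* if its leading coefficient is $I$. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc. We write $M^g=\{X\mid MXM=M\}$, and $M^\dagger$ for the Moore–Penrose inverse. The vector $u_{a:b}$ stacks $u_a,\dots,u_b$. With $N$ blocks of size $m$, let $Z(q)=\mathrm{col}(I,qI,\dots,q^{N-1}I)$ and $E=\mathrm{col}(0,\dots,0,I)$, and let $S$ be the nilpotent upper block shift.

## II. PRELIMINARIES

Throughout, the plant is a minimal system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t \tag{1}$$
with $n$ states, $m$ inputs and $p$ outputs. Its observability indices are $\ell=\ell_1\ge\dots\ge\ell_p\ge0$, and their sum is $n$. Its set of $L$-step trajectories is $\mathfrak B_L$.

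In the notation of [1], put $N=N_{init}\ge1$, $\delta=N_{est}-1\ge0$ and $L=N+N_{est}$.

**Assumption 1.** The depth-$L$ Hankel matrix of the offline data has column span $\mathfrak B_L$.

This holds for noise-free data whose input is persistently exciting of order $L+n$ [3]. It is in force at every depth considered, including in the lower bounds.

Let $U_p$ be the first $N$ block rows of the input Hankel matrix, $H_u$ its next block row, and $Y_L$ the output Hankel matrix. Put $H=\mathrm{col}(U_p,Y_L)$. A UIE is a recursion
$$z_{t+1}=A_ez_t+B_ed_t,\qquad d_t=y_{t-N+1:t+N_{est}}, \tag{2}$$
whose state estimates $w_t=u_{t-N+1:t}$. We call it *stable* if $z_t-w_t\to0$ for every trajectory and every $z_0$.

It is an *op-UIE* if $A_e=S+EK_u$ and $B_e=EK_y$. In that case, stability is equivalent to convergence of the newest estimate, which is the definition in [1]. Under the condition
$$\ker H\subseteq\ker H_u, \tag{3}$$
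the candidate set $\mathcal U_{op}$ of [1] consists of the op-UIEs with $[K_u\ K_y]=H_uG$ and $G\in H^g$. We take $\mathcal U_{op}$ to be empty when (3) fails.

**Assumption 2.** The plant has no invariant zero with $|\lambda|\ge1$. For the chosen $N_{est}$, condition (3) holds for at least one $N$.

The second part is left invertibility with delay $\delta$. Both parts are necessary for a stable UIE, by Lemma 5 below.

### A. Problem Statement and Inspiration

For fixed $N_{est}$, we seek the smallest $N$ that guarantees a stable estimator of each type. The answer depends on the degrees of the difference equations satisfied by the plant.

An *annihilator* is a pair of polynomial rows $(a,b)$ such that $a(q)u=b(q)y$ along all trajectories. We use the following standard facts [9], [10].

- The annihilators form a free module of rank $p$. A basis is given by the rows of $[R\ P]$, for any left coprime factorization $P^{-1}R$ of the transfer matrix.
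- The invariant zeros are the points where $\operatorname{rank}R(\lambda)<m$.
- The basis can be chosen so that $[q^\delta R\ \ P]$ is row reduced, with row degrees $\nu_i+\delta$ and $\nu_1\ge\dots\ge\nu_p$. The degree of $\xi[q^\delta R\ \ P]$ is then $\max_i(\deg\xi_i+\nu_i+\delta)$ for every polynomial row $\xi$.
- For $\delta=0$, one has $\nu_i=\ell_i$.

We call the $\nu_i$ the *indices* at delay $\delta$. They satisfy $\nu_i\le\ell_i$. Indeed, there are $p-i+1$ independent annihilators of degree at most $\ell_i$, and these can involve only basis rows with $\nu_j\le\ell_i$.

Let $\mathcal A_N$ be the space of input parts $a$ of annihilators with $\deg a\le N$ and $\deg b\le N+\delta$. Then
$$\mathcal A_N=\{\xi R\mid \deg\xi_i\le N-\nu_i\}. \tag{4}$$
Let $R_h$ be the constant matrix whose $i$th row is the coefficient of $q^{\nu_i}$ in the $i$th row of $R$.

Set $s=\nu_1+\dots+\nu_{m+1}$ if $p>m$ and $\nu_{m+1}\ge0$, and set $s=0$ otherwise. The three thresholds of this paper are
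$$N_{cl}=\nu_1,\qquad N_{op}=\max\Big\{\nu_1,\Big\lceil\frac{s-1}{m}\Big\rceil\Big\},\qquad N_{lmi}=\max\{\nu_1,s-1\}. \tag{5}$$
The bounds in terms of $n$ and $\ell$ follow from $\nu_1\le\ell$ and $s\le\min\{n,(m+1)\ell\}$.

The division by $m$ has a simple origin. Each additional sample gives an op-UIE $m$ additional states, and all of them can serve as states of a stabilizing compensator.

## III. DATA-DRIVEN OP-UIE

We first describe $\mathcal U_{op}$ by polynomials. Let $A_0$ be the state matrix obtained from $G=H^\dagger$. Let $\Psi$ be a constant matrix such that the rows of $\Psi Z(q)$ form a basis of $\{a\in\mathcal A_N\mid\deg a<N\}$. Put $\mathcal V=\ker\Psi$.

**Lemma 1.** Condition (3) holds if and only if some monic $m\times m$ matrix $a(q)$ of degree $N$ has its rows in $\mathcal A_N$. In that case, the state matrices in $\mathcal U_{op}$ are exactly the block companion matrices of such $a$. Equivalently, they are the matrices $A_0+EK\Psi$ with $K$ arbitrary. Moreover, $\mathcal V=U_p\ker Y_L$.

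*Proof.* By Assumption 1, the left kernel of $\mathrm{col}(H,H_u)$ consists of the coefficient vectors of $(a,-b)$, where $(a,b)$ is an annihilator with $\deg a\le N$ and $\deg b\le N+\delta$. In particular, the rows of $\Psi$ span the input parts of the left kernel of $H$. This gives the formula for $\mathcal V$.

Condition (3) says that $\bar KH=H_u$ is solvable. Its solutions $\bar K=[K_u\ K_y]$ yield exactly the monic matrices $a=q^NI-K_uZ(q)$ with rows in $\mathcal A_N$. Under (3), every $H_uG$ with $G\in H^g$ is a solution. Conversely, $H_u$ has full row rank, so any solution equals $H_uG$ for
$$G=H^\dagger+H_u^\dagger(\bar K-H_uH^\dagger)\in H^g.$$
Finally, the admissible monic matrices differ exactly by the matrices $K\Psi Z(q)$. ∎

The companion matrix $A_e$ of $a$ has characteristic polynomial $\det a$ and satisfies
$$(qI-A_e)Z(q)=Ea(q). \tag{6}$$
By Lemma 1 and (4), Assumption 2 implies $\operatorname{rank}R_h=m$. Condition (3) then holds for every $N\ge\nu_1$.

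**Lemma 2.** A UIE is stable if and only if $A_e$ is Schur and $w_{t+1}=A_ew_t+B_ed_t$ along every trajectory. Consequently, for a stable UIE the rows of $(qI-A_e)Z(q)$ lie in $\mathcal A_N$, and every stable op-UIE belongs to $\mathcal U_{op}$.

*Proof.* The residual $w_{t+1}-A_ew_t-B_ed_t$ is a fixed linear function of an $L$-step trajectory. Stability makes it tend to zero. By controllability, any $L$-step trajectory can be repeated infinitely often within one trajectory. The residual therefore vanishes identically. When it does, the error obeys $e_{t+1}=A_ee_t$, and the claims follow. ∎

### A. Design of a Short-Window op-UIE

In the next two lemmas, $R$ is any $k\times m$ polynomial matrix whose row degrees are bounded by $\nu_1\ge\dots\ge\nu_k\ge0$, with $\operatorname{rank}R_h=m$.

**Lemma 3.** If $k\ge m+1$, there is an $(m+1)\times k$ matrix $\Theta$ with $\deg\Theta_{ij}\le\nu_i-\nu_j$ such that $R'=\Theta R$ has the same row module as $R$ and $\operatorname{rank}R'_h=m$.

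*Proof.* Factor $R=\tilde R\Gamma$, where $\Gamma$ is square and $\tilde R(\lambda)$ has full column rank for all $\lambda\in\mathbb C$. Take $\Theta=[I\ \ Y]$, and first let the coefficients of $Y$ be complex.

Fix $\lambda$ and a point $v$ of the projective space $\mathbb P^{m-1}$. Partition $\tilde R(\lambda)v=\mathrm{col}(v',v'')\neq0$ conformally with $\Theta$. The equation $v'+Y(\lambda)v''=0$ has no solution if $v''=0$. Otherwise it imposes $m+1$ independent affine conditions on $Y$.

The pairs $(\lambda,v)$ form a variety of dimension $m$. Hence the matrices $Y$ for which $\Theta\tilde R$ loses rank somewhere lie in a proper algebraic subset. The same count applies to $R'_h$, using $R_h$ and the coefficients of $q^{\nu_i-\nu_j}$ in $\Theta$.

Choose a real $Y$ outside both subsets. Then $\tilde R$ and $\Theta\tilde R$ both have polynomial left inverses. Thus $R$ and $R'$ both have the row module of $\Gamma$. ∎

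For $k=m+1$, define the row $r$ by $r_i=(-1)^i\det R^{(i)}$, where $R^{(i)}$ omits row $i$. Then $rR=0$ and $\deg r_i\le s-\nu_i$. The coefficients of $q^{s-\nu_i}$ in $r_i$ form a row $r_h$. It consists of the signed minors of $R_h$, so
$$r_h\ne0,\qquad \ker r_h=\operatorname{im}R_h. \tag{7}$$

**Lemma 4.** Let $k=m+1$, $N\ge\nu_1$ and $mN\ge s-1$. Let $\phi$ be a real monic polynomial of degree $mN$ that is divisible by $\gamma=\gcd(r_1,\dots,r_{m+1})$. There are $m\times(m+1)$ matrices $X$ with $\deg X_{ij}\le N-\nu_j$ such that $XR$ is monic of degree $N$ and $\det(XR)$ is arbitrarily close to $\phi$.

*Proof.* Put $k_i=N-\nu_i\ge0$ and $\kappa=\sum_ik_i$. Let $\mathcal X$ be the space of polynomial columns $x$ with
$$\deg x_i\le\kappa-k_i=\nu_i+mN-s.$$
For $X$ with the stated degree bounds, let $x(X)\in\mathcal X$ be its column of signed maximal minors. Laplace expansion and the Cauchy–Binet formula give
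$$Xx(X)=0,\qquad \det(XR)=r\,x(X).$$

*Step 1: the equation $rx=\phi$ has a solution in $\mathcal X$.* A polynomial solution exists because $\gamma$ divides $\phi$. Choose one that minimizes $e=\max_i(\deg x_i-\nu_i)$.

Suppose $e>mN-s$. Then $e\ge0$. Let $x_h$ collect the coefficients of $q^{\nu_i+e}$ in $x_i$. Since $s+e>\deg\phi$, we have $r_hx_h=0$. By (7), $x_h=R_hv$ for some $v$. The solution $x-q^eRv$ has a smaller $e$, which is a contradiction.

*Step 2: the vectors $x(X)$ are dense in $\mathcal X$.* If $\kappa=0$, every nonzero constant vector is a vector of signed minors. Let $\kappa\ge1$, and consider
$$\Sigma_x:\ \{\xi\mid\deg\xi_i<k_i\}\to\{h\mid\deg h<\kappa\},\qquad \xi\mapsto\xi x.$$
Both spaces have dimension $\kappa$. The map is invertible for $x_i=q^{k_1+\dots+k_{i-1}}$, which defines an element of $\mathcal X$. It is therefore invertible outside a proper algebraic subset of $\mathcal X$.

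Fix $x$ with $\Sigma_x$ invertible. There are $m$ independent constant rows $\eta$ for which $\sum_i\eta_iq^{k_i}x_i$ has degree below $\kappa$, since this is one linear condition. For each of them, write this sum as $\Sigma_x\xi$ and form the row $(\eta_iq^{k_i}-\xi_i)_i$. These rows give a matrix $X$ with $Xx=0$.

The leading column coefficients of $X$ have rank $m$. Hence $X$ has rank $m$, and $x(X)=hx$ for a nonzero rational function $h$. Since $1\in\operatorname{im}\Sigma_x$, the entries of $x$ are coprime, so $h$ is a polynomial. Since $q^{\kappa-1}\in\operatorname{im}\Sigma_x$, some $x_i$ has degree exactly $\kappa-k_i$, so $h$ is constant. Rescaling one row gives $x(X)=x$.

*Step 3.* By Steps 1 and 2, $\det(XR)$ can be made arbitrarily close to $\phi$. Its coefficient of $q^{mN}$ is the determinant of the coefficient of $q^N$ in $XR$. That matrix is thus invertible, with determinant close to one. Multiplying $X$ on the left by its inverse finishes the proof. ∎

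**Theorem 1.** Under Assumptions 1 and 2, $\mathcal U_{op}$ contains a stable estimator for every $N\ge N_{op}$.

*Proof.* Discard the rows of $R$ with $\nu_i<0$, which are zero. If $m$ rows remain, take $a=R_h^{-1}\mathrm{diag}(q^{N-\nu_i})R$. Every nonzero root of $\det a$ is an invariant zero.

Otherwise, apply Lemma 3. The roots of the polynomial $\gamma$ of $R'$ are the invariant zeros. Also $\deg\gamma\le m\nu_1\le mN$, since $\gamma$ divides a nonzero minor. Apply Lemma 4 to $R'$ with the Schur polynomial $\phi=q^{mN-\deg\gamma}\gamma$. This gives a monic $a=X\Theta R$ with Schur determinant.

In both cases the rows of $a$ lie in $\mathcal A_N$ by (4). Lemmas 1 and 2 complete the proof. ∎

The construction in the second case is summarized below.

**Algorithm 1 (short-window op-UIE).**

1. Obtain $[R\ P]$ by row reduction of the annihilators in the left kernel of $\mathrm{col}(H,H_u)$.
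2. Draw $\Theta$ generically as in Lemma 3, and compute the signed minors $r$ of $\Theta R$.
3. Solve the linear equation $rx=\phi$ in $\mathcal X$. Perturb $x$ so that $\Sigma_x$ is invertible and $rx$ remains Schur of degree $mN$.
4. Compute and normalize $X$ as in Lemma 4. Run $(X\Theta R)(q)\hat u=(X\Theta P)(q)y$.

### B. LMI Tightening

Suppose (3) holds. The LMI of [1, Lemma 4] asks for $W\succ0$, $M$ and $Y$ such that
$$\Psi W=M\Psi,\qquad\begin{bmatrix}W&A_0W+EY\Psi\\ *&W\end{bmatrix}\succ0. \tag{8}$$
Here $A_0$, $\Psi$ and $EY$ stand for the matrices $N_1$, $T_2T_1N_3$ and $N_2N$ of [1]. The variable $Y$ is free because $H_u$ has full row rank.

The equality in (8) is solvable exactly when $W\mathcal V\subseteq\mathcal V$, and $M$ is then invertible. Substituting $Y=KM$ shows that (8) is feasible if and only if some $A_e$ in $\mathcal U_{op}$ and some $W\succ0$ satisfy
$$A_eWA_e^\top\prec W,\qquad W=\mathrm{diag}(W_1,W_2)\ \text{ on }\ \mathcal V\oplus\mathcal V^\perp. \tag{9}$$

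The least-squares estimator of [8] returns $H_u\alpha$, where $\alpha$ minimizes $\|U_p\alpha-z_t\|$ subject to $Y_L\alpha=d_t$. Under (3) it is exact when $z_t=w_t$, so it belongs to $\mathcal U_{op}$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Setting $d_t=0$ gives its state matrix
$$A_{ls}=A_0\Pi+S(I-\Pi). \tag{10}$$
All state matrices in $\mathcal U_{op}$ agree on $\mathcal V$, so any of them may replace $A_0$ in (10).

**Theorem 2.** Under Assumptions 1 and 2, for every $N\ge N_{lmi}$ the LMI (8) is feasible and $A_{ls}$ is Schur.

*Proof.* Let $\mathcal M$ be the row module of $R$. We claim that
$$\mathcal A_N=\{a\in\mathcal M\mid\deg a\le N\}. \tag{11}$$
If only $m$ indices are nonnegative, the nonzero rows of $R$ form a row reduced matrix, and (11) follows from (4).

Otherwise, take $R'$ from Lemma 3, with signed minors $r$. Write $a\in\mathcal M$ of degree at most $N$ as $\xi R'$, with $e=\max_i(\deg\xi_i+\nu_i)$ minimal. Suppose $e>N$. Then $e\ge s$, and the coefficients of $q^{e-\nu_i}$ in $\xi_i$ form a left null vector of $R'_h$. By (7), this vector is a multiple of $r_h$. Subtracting that multiple of $q^{e-s}r$ from $\xi$ lowers $e$ and preserves $a$. This contradiction proves (11).

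Let $A_e$ be a Schur matrix from Theorem 1. By (6), $\Psi A_eZ=q\Psi Z-\Psi Ea$. Its rows lie in $\mathcal M$ and have degree below $N$. By (11), the rows of $\Psi A_e$ lie in the row space of $\Psi$. Hence $\mathcal V$ is invariant, and on $\mathcal V\oplus\mathcal V^\perp$
$$A_e=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix}$$
with Schur diagonal blocks. Choose $W_i\succ0$ with $W_i-A_{ii}W_iA_{ii}^\top=I$. For $W=\mathrm{diag}(W_1,\varepsilon W_2)$,
$$W-A_eWA_e^\top=\begin{bmatrix}I+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon I\end{bmatrix}.$$
This is positive definite for small $\varepsilon>0$, which proves (9).

For $A_{ls}$, the argument of [8] now applies. This matrix is block triangular, and its diagonal blocks are $A_{11}$ and the compression of $S$ to $\mathcal V^\perp$. Since $\|S\|\le1$, an eigenvector of the compression with $|\lambda|\ge1$ would be an eigenvector of $S$ with the same eigenvalue. This is impossible because $S$ is nilpotent. ∎

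## IV. DATA-DRIVEN CL-UIE

When all stored estimates may be corrected, existence reduces to a rank test.

**Lemma 5.** Under Assumption 1, a stable UIE with window $N$ exists if and only if (3) holds and, for each $|\lambda|\ge1$, the rows $a(\lambda)$ with $a\in\mathcal A_N$ have no common nonzero null vector.

*Proof.* For a stable UIE, the matrix $(qI-A_e)Z(q)$ has its rows in $\mathcal A_N$. It has full column rank for $|q|\ge1$, and its last block row is monic of degree $N$. This proves necessity.

Conversely, let $a_0$ be the monic matrix of $A_0$. Every eigenvector of $A_0$ has the form $Z(\lambda)v$ with $a_0(\lambda)v=0$. The rows of $a_0$ and $\Psi Z$ span $\mathcal A_N$, so the hypothesis makes $(\Psi,A_0)$ detectable. The left kernel of $H$ supplies $\Psi_y$ with $\Psi w_t=\Psi_yd_t$. Add $K_c(\Psi_yd_t-\Psi z_t)$ to the op-UIE, with $A_0-K_c\Psi$ Schur. ∎

The particular cl-UIE of [1] adds $K_c(y_{t+1}-\hat y_{t+1})$ to an element of $\mathcal U_{op}$. Its output prediction is
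$$\hat y_{t+1}=H_y\hat G\,\mathrm{col}(z_t,\hat u_{t+1},y_{t-N+1:t}),\qquad \hat G\in\hat H^g.$$
Here $\hat u_{t+1}$ is the open-loop estimate and $\hat H=\mathrm{col}(U_p,H_u,Y_p)$. The matrix $Y_p$ contains the first $N$ block rows of $Y_L$, and $H_y$ is the next one.

**Theorem 3.** Under Assumptions 1 and 2, a stable UIE exists for every $N\ge N_{cl}$. If $N\ge\ell$, the cl-UIE of [1] with $\hat G=\hat H^\dagger$ and any $G\in H^g$ has a stabilizing gain $K_c$.

*Proof.* For $N\ge\nu_1$, condition (3) holds and $\mathcal A_N$ contains every row of $R$. Lemma 5 gives the first claim.

For the second, suppose that $Z(\lambda)v$, with $|\lambda|\ge1$, is an eigenvector of the open-loop error dynamics that produces no innovation. Let $\omega=(u_{0:N},y_{0:N-1})$ with $u_t=\lambda^tv$ and $y_t=0$. The Hankel coefficient vector $\hat H^\dagger\omega$ defines a complex trajectory on the times $0,\dots,N$. Its corresponding part $\omega^*$ is the orthogonal projection of $\omega$ onto $\operatorname{im}\hat H$. Its output at time $N$ is zero, since the innovation vanishes.

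Continue this trajectory with the input $\lambda^{N+1}v$, and shift it by one step. This gives a point of $\operatorname{im}\hat H$ that differs from $\lambda\omega$ by $S'(\omega-\omega^*)$, where $S'$ is a nilpotent shift with $\|S'\|\le1$. The nearest point differs from $\lambda\omega$ by $\lambda(\omega-\omega^*)$, whose norm is no smaller. By uniqueness of the nearest point, $S'(\omega-\omega^*)=\lambda(\omega-\omega^*)$. Hence $\omega=\omega^*$.

Thus $(\lambda^tv,0)$, $0\le t\le N$, is a trajectory. The annihilators of degree at most $\ell$ generate all annihilators, so $R(\lambda)v=0$ and $v=0$. The error system is therefore detectable from the innovation. ∎

The two estimator types can also be compared plant by plant.

**Corollary 1.** Under Assumption 1, suppose a plant has a stable UIE with window $N_0$. With the same $N_{est}$, it has a stable op-UIE for every $N\ge N_0+\lceil(N_0-1)/m\rceil$.

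*Proof.* Keep only the rows of $R$ with $0\le\nu_i\le N_0$. By Lemma 5 and (4), they have full column rank for $|\lambda|\ge1$, and so does their part of $R_h$. Apply the proof of Theorem 1 to these rows, for which $s\le(m+1)N_0$. ∎

**Remark 1.** Finding the exact shortest op-UIE window of a given plant is NP-hard. Löfberg [14] proved that single-input static output feedback stabilization is NP-hard. That problem asks whether some $f_0+\sum_{i\ge1}K_if_i$ is Hurwitz, where $f_0$ is monic of degree $\ell$ and the other $f_i$ have lower degree.

Discard zero $f_i$ and put $F_i(q)=(q+1)^\ell f_i\big(\frac{q-1}{q+1}\big)$. Consider the minimal plant $(q-\alpha_i)^\ell y^i=F_i(q)u$, with distinct rationals $\alpha_i$ such that $F_i(\alpha_i)\ne0$. For $N_{est}=1$, we have $\mathcal A_\ell=\mathrm{span}\{F_i\}$, and $\mathcal A_N=\{0\}$ for $N<\ell$. The shortest window equals $\ell$ exactly when this span contains a Schur polynomial of degree $\ell$. This happens exactly when the feedback problem is solvable.

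## V. LOWER BOUNDS AND EXAMPLES

### A. A Family of Plants

Fix $m\ge1$, $p>m$, $\delta\ge0$ and integers $\nu_1\ge\dots\ge\nu_p\ge1$. Then $N_{lmi}=s-1$. Write
$$\nu=\nu_{m+1},\qquad \bar n=s-\nu,\qquad \tau_i=\nu_{i+1}+\dots+\nu_m\quad(\tau_m=0).$$
Let $f$ and $g$ be coprime real monic polynomials without negative real roots, with $\deg f=\bar n$ and $\deg g\le\nu$. Split $f=\sum_{i=1}^mf_iq^{\tau_i}$, where $f_1$ is monic of degree $\nu_1$ and $\deg f_i<\nu_i$ for $i\ge2$. Define
$$F=\begin{bmatrix}f_1&f_2&\cdots&f_m\\-1&q^{\nu_2}&&\\&\ddots&\ddots&\\&&-1&q^{\nu_m}\end{bmatrix}.$$
Let $R$ consist of the rows of $F$, the row $(0,\dots,0,g)$, and $p-m-1$ zero rows. With $\pi_i=(q+\frac1{i+1})^{\nu_i+\delta}$, the plant $\mathcal P(f,g)$ is
$$\pi_i(q)y^i=R_i(q)u\quad(i\le m+1),\qquad \pi_i(q)y^i=y^1\quad(i>m+1). \tag{12}$$

**Lemma 6.** Equations (12) describe a minimal, Schur stable plant without invariant zeros. It satisfies Assumption 2 and has indices $\nu_1,\dots,\nu_p$ at delay $\delta$.

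*Proof.* The leading row coefficient matrix of $F$ is $I$, and $F\,\mathrm{col}(q^{\tau_i})=\mathrm{col}(f,0,\dots,0)$. Cramer's rule gives $\det F=f$. A nonzero null vector of $F(\lambda)$ has nonzero last entry. Since $f$ and $g$ are coprime, $R(\lambda)$ has full column rank for all $\lambda$. Also $\operatorname{rank}R_h=m$.

Write (12) as $Py=Ru$. The matrix $P$ has row degrees $\nu_i+\delta$, leading row coefficient matrix $I$ and Schur determinant. Thus $P^{-1}R$ is proper and stable, and $[q^\delta R\ \ P]$ is row reduced with the stated degrees.

It remains to check left coprimeness at $\lambda=-1/(i+1)$. The first $m+1$ rows of $R(\lambda)$ are nonzero there. Suppose $\eta[R\ P](\lambda)=0$. Columns $2,\dots,p$ of $P$ give $\eta_j=0$ for $j\notin\{1,i\}$.

- If $i=1$, then $\eta R(\lambda)=0$ gives $\eta_1=0$.
- If $2\le i\le m+1$, the first column of $P$ gives $\eta_1=0$. Then $\eta R(\lambda)=0$ gives $\eta_i=0$.
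- If $i>m+1$, then $\eta R(\lambda)=0$ gives $\eta_1=0$. The first column of $P$ then gives $\eta_i=0$. ∎

### B. Lower Bounds for Existence

**Theorem 4.** For every $\Lambda>1$ there is a plant $\mathcal P(f,g)$ with no stable UIE for $N<N_{cl}$ and no stable op-UIE for $N<N_{op}$. In fact, for $N<N_{op}$ every state matrix in $\mathcal U_{op}$ has a real eigenvalue at least $\Lambda$.

*Proof.* Put $\lambda_k=\Lambda+2(k-1)$ and
$$g=\prod_{k=1}^{\nu}(q-\lambda_k),\qquad f=(q-1)^{\bar n-\nu+1}\prod_{k=1}^{\nu-1}(q-\lambda_k-1).$$
The values $f(\lambda_1),\dots,f(\lambda_\nu)$ are nonzero and alternate in sign.

Let $N<\nu_1$. By (4), only rows $2,\dots,m+1$ of $R$ can contribute to $\mathcal A_N$. The last of these vanishes at $\Lambda$, so they have a common null vector $v\neq0$ there. If the rows of $(qI-A_e)Z$ lie in $\mathcal A_N$, then $Z(\Lambda)v$ is an eigenvector of $A_e$ with eigenvalue $\Lambda$. Lemma 2 and (6) settle this case.

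Now let $\nu_1\le N<N_{op}$, so that $mN\le s-2$. Any admissible monic matrix is $a=XR$ with $\deg X_{ij}\le N-\nu_j$. Let $X_1$ consist of the first $m$ columns of $X$. Then
$$\det a(\lambda_k)=\det X_1(\lambda_k)\,f(\lambda_k),\qquad \deg\det X_1\le mN-\bar n\le\nu-2.$$
Suppose the monic polynomial $\det a$ has no real root in $[\Lambda,\infty)$. It is then positive at every $\lambda_k$. Hence $\det X_1$ is nonzero and changes sign $\nu-1$ times. This contradicts its degree bound. ∎

**Remark 2.** Further look-ahead does not reduce the Hankel depth needed for this plant. An op-UIE with window $N$ and look-ahead $N_{est}+k$ has a monic matrix with rows in $\mathcal A_{N+k}$. The same proof then requires $N+k\ge N_{op}$ for stability. With equal indices, Theorems 3 and 4 also show that Corollary 1 is sharp.

### C. Lower Bounds for the Existing Designs

For a scalar sequence $v$, let $[v]\in\mathbb R^{mN}$ be the input window with entries $u^i_t=v_{t+\tau_i}$, $0\le t<N$. If $N\ge\nu_1$, this window contains each of $v_0,\dots,v_{\bar n-1}$.

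**Lemma 7.** For $\mathcal P(f,g)$, let $N\ge\nu_1$ and $j=N-\nu+1$. Then
$$\mathcal V=\big\{[v]\ \big|\ f(q)v=0,\ \ (g(q)v)_\tau=0\text{ for }0\le\tau<j\big\}.$$
For these $v$, every stable UIE and every element of $\mathcal U_{op}$ satisfies $A_e[v]=[qv]$.

*Proof.* Consider the sequences $u_{0:N}$ annihilated by $\mathcal A_N$. Since the rows of $a_0$ and $\Psi Z$ span $\mathcal A_N$, their initial parts $u_{0:N-1}$ form $\mathcal V$. By Lemma 2 or (6), they satisfy $A_eu_{0:N-1}=u_{1:N}$.

The shifted rows of $F$ in (4) impose $m(N+1)-\bar n$ independent conditions, leaving a space of dimension $\bar n$. The sequences $u^i_t=v_{t+\tau_i}$ with $f(q)v=0$ satisfy these conditions and also form a space of dimension $\bar n$. They are therefore all the solutions. The shifts of row $m+1$ give the $j$ stated conditions on $g(q)v$. ∎

**Theorem 5.** Let $\rho=1-1/(2s^2)$. The plant $\mathcal P((q-\rho)^{\bar n},1)$ has a stable op-UIE for every $N\ge\nu_1$. Nevertheless, the LMI design fails for every $N<N_{lmi}$: condition (3) fails for $N<\nu_1$, and (8) is infeasible for $\nu_1\le N\le s-2$.

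*Proof.* The monic matrix $\mathrm{diag}(q^{N-\nu_i})F$ gives a stable op-UIE for $N\ge\nu_1$. For $N<\nu_1$, the available rows of $R_h$ have rank at most $m-1$, since row $m+1$ of $R_h$ is zero. Thus (3) fails by Lemma 1.

Let $\nu_1\le N\le s-2$. Then $1\le j\le\bar n-1$. Put $J=\bar n-j$. If (9) holds, its upper left block gives $A_{11}W_1A_{11}^\top\prec W_1$, where $A_{11}=\Pi A_e|_{\mathcal V}$. So $A_{11}$ is Schur. We show instead that its trace exceeds its dimension.

Let $b_k(\tau)=\binom{\tau}{k}\rho^{\tau-k}$, so that $qb_k=\rho b_k+b_{k-1}$. By Lemma 7, the windows $[b_j],\dots,[b_{\bar n-1}]$ form a basis of $\mathcal V$. Therefore
$$\dim\mathcal V=J,\qquad\operatorname{tr}A_{11}=J\rho+\beta, \tag{13}$$
where $\beta$ is the coefficient of $[b_j]$ in $\Pi[b_{j-1}]$.

The span of $b_j,\dots,b_{\bar n-1}$ consists of the sequences $b_{j-1}(\tau)(\tau-j+1)\omega(\tau)$, where $\omega$ is a polynomial of degree below $J$. Hence
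$$[b_{j-1}]-\Pi[b_{j-1}]=[b_{j-1}h]$$
for a polynomial $h$ with $\deg h\le J$ and $h(j-1)=1$.

Let $\mu_\tau$ count the occurrences of $v_\tau$ in $[v]$. Orthogonality to $\mathcal V$ reads
$$\sum_\tau \mu_\tau\, b_{j-1}(\tau)^2(\tau-j+1)\,h(\tau)\omega(\tau)=0\qquad(\deg\omega<J). \tag{14}$$
The weights multiplying $h\omega$ are nonnegative and vanish outside $[j,2s]$. They are positive at the $J$ points $j,\dots,\bar n-1$.

As usual for orthogonal polynomials, $h$ has $J$ roots in $[j,2s]$, counted with multiplicity. Indeed, if it had fewer, take $\omega$ with exactly those roots. Then $h\omega$ does not change sign on the interval. Equation (14) forces it to vanish at the $J$ points above, which gives $J$ roots of $h$, a contradiction.

Call the roots $\theta_1,\dots,\theta_J$. Since $h(j-1)=1$,
$$0\le h(j)=\prod_{k=1}^J\frac{\theta_k-j}{\theta_k-j+1}\le1-\frac1{2s}.$$
At $\tau=j$ we have $b_{j-1}=j\rho$, $b_j=1$ and $b_k=0$ for $k>j$. Thus $j\rho-\beta=j\rho h(j)$, and $\beta\ge\rho/(2s)$. By (13),
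$$\operatorname{tr}A_{11}\ge\Big(1-\frac1{2s^2}\Big)\Big(J+\frac1{2s}\Big)>J,$$
because $J+1/(2s)<s$. Hence $A_{11}$ is not Schur. ∎

The threshold $s-1$ also has a meaning that does not depend on a design method. For a plant without zeros, $\mathcal M$ contains every polynomial row. By (11), one may then take $A_e=S$, of norm at most one, whenever $N\ge N_{lmi}$. No shorter window admits a uniform bound.

**Theorem 6.** Let $\mathcal P_\varepsilon=\mathcal P\big((q-2-\varepsilon)(q-1)^{\bar n-1},\,q-2\big)$. For every $c>0$ and all sufficiently small $\varepsilon>0$, the following hold at every $N<N_{lmi}$.

1. Every stable UIE for $\mathcal P_\varepsilon$, open-loop or closed-loop, has $\|A_e\|>c$.
2. The least-squares estimator of [8] is not stable.

*Proof.* For $N<\nu_1$ there is no stable UIE. This follows as in Theorem 4, using $g(2)=0$.

Fix $\nu_1\le N\le s-2$. Let $v^\varepsilon$ solve $f(q)v=0$ with $v^\varepsilon_\tau=2^\tau$ for $\tau<\bar n$. Since $j\le\bar n-1$, it meets the conditions of Lemma 7. As $\varepsilon\to0$, it converges pointwise to $v^0_\tau=2^\tau$.

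Suppose stable UIEs with $\|A_e\|\le c$ exist along a sequence $\varepsilon\to0$. A limit point $A_*$ of their state matrices has spectral radius at most one. However, $A_e[v^\varepsilon]=[qv^\varepsilon]$ gives $A_*[v^0]=2[v^0]$ with $[v^0]\neq0$. This contradiction proves the first claim for this $N$.

In (10), replace $A_0$ by the companion matrix of $\mathrm{diag}(q^{N-\nu_i})F$. This shows that $A_{ls}$ stays bounded as $\varepsilon\to0$. By the first claim, it cannot define a stable UIE for small $\varepsilon$. Only finitely many $N$ are involved, so one range of $\varepsilon$ serves for all of them. ∎

### D. Examples

*An extra input can shorten the window.* Take $m=1$, $\delta=0$ and indices $(2,2)$, with
$$f=(q-1)(q-3),\qquad g=(q-2)(q-4).$$
At $N=2$, the candidates are $a=kf+(1-k)g$. Since $a(2)=-k$ and $a(4)=3k$, each has a root in $[2,4]$. At $N=N_{op}=3$, a deadbeat op-UIE is given by
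$$\tfrac{44q-112}{3}\,f+\tfrac{42-41q}{3}\,g=q^3.$$

Now add a second input that is measured directly and does not affect the original outputs. The indices become $(2,2,0)$, so $N_{op}=2$. Indeed,
$$a=\begin{bmatrix}f&(122q-123)/3\\ g-f&q^2+4q-205/3\end{bmatrix}$$
is monic, has its rows in $\mathcal A_2$, and satisfies $\det a=q^4$. The stored estimates of the second input provide the memory that the first one lacked.

*Data requirement.* For $L\ge\ell$, the space $\mathfrak B_L$ has dimension $mL+n$. Assumption 1 therefore needs a record of length at least $(m+1)L+n-1$. For $m=10$, $p=11$, $N_{est}=1$ and all indices equal to $10$, the worst cases are as follows.

| Design | Window | Necessary record length |
|---|---|---|
| cl-UIE | 10 | 230 |
| op-UIE by Algorithm 1 | 11 | 241 |
| op-UIE by the LMI [1] or least squares [8] | 109 | 1319 |

## VI. CONCLUSIONS

For exact informative data and minimal plants satisfying Assumption 2, the windows in (5) suffice for closed-loop estimation, open-loop estimation and the LMI design, respectively. For tall plants they are the exact worst cases, at every delay and for every list of positive indices. The open-loop structure costs little when there are many inputs, while the LMI and least-squares designs can require a window about $m$ times longer than necessary. Below their threshold, stable estimators cannot have uniformly bounded state matrices. Noisy data are not treated here.
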